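# Sums of squares in lowest terms: degree bounds independent of the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations for minimizing a rational function rely on the fact that two relatively prime polynomials with a nonnegative product cannot change sign. We ask what happens to sum of squares certificates under this splitting. We show that if $a$ and $b$ are relatively prime and $ab$ is a sum of squares, then $w^2a$ or $-w^2a$ is a sum of squares for some $w\neq0$ with $\deg w^2\le \deg a\cdot\deg b$. The polynomial $w$ is an explicit Pfaffian.

If the number of variables is unrestricted and both degrees are at least 16, this bound is optimal up to a constant factor. For instance, the Study determinant of order $m$ becomes a sum of squares after multiplication by a relatively prime form of degree $2m-2$, whereas the least degree of a sum of squares multiplier is exactly $m(m-1)$.

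For a rational function $p/q$ of degree $d$ in lowest terms, we deduce that a representation of $p/q-\alpha$ as a quotient of sums of squares of degree $D$ yields certificates with denominators, of degree $dD$, for the signs of $q$ and $p-\alpha q$. For strictly feasible s.o.s.-concave constraints the same holds in the preordering, with degree $4dD$. Examples with $D=2d$ attain these bounds up to a constant factor.

## 1. Introduction

This paper concerns algebraic certificates for lower bounds on

$$p^*:=\inf_{x\in S,\ q(x)\ne0}\frac{p(x)}{q(x)},\tag{1}$$

where $p$ and $q$ are relatively prime real polynomials and $S\subseteq\mathbb R^n$ is the closure of an open connected set.

The semidefinite programming approach of Jibetean and De Klerk [14] starts from the following fact [14, Theorem 1]: if a product of two relatively prime polynomials is nonnegative on an open ball, then neither factor changes sign there. Hence, if $p^*$ is finite, one may take $q\geq0$ on $S$, and then

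$$p^*=\sup\{\alpha\ :\ p-\alpha q\ge0\text{ on }S\}.\tag{2}$$

One inequality for a rational function is thus replaced by two inequalities for polynomials. The replacement is exact, but the new inequalities might be much harder to *certify* than the old one. This suggests the following question.

*If $ab$ is a sum of squares, and $a$ and $b$ are relatively prime, how far can $\pm a$ be from a sum of squares?*

For a nonzero nonnegative polynomial $f$, let $\delta(f)$ be the least degree of a nonzero sum of squares (s.o.s.) $\sigma$ such that $\sigma f$ is s.o.s. We will show that, with the sign chosen so that $a\geq 0$,

$$\delta(a)\le\deg a\cdot\deg b.\tag{3}$$

The number of variables does not appear. We will also show that the worst case over all $n$ has order $\deg a\cdot\deg b$ once both degrees are at least 16. For problem (1) on $\mathbb R^n$, and on sets such as balls and full-dimensional polyhedra, the passage to (2) multiplies the degree of a certificate with denominators by at most a constant times the degree of $p/q$. Such a loss does occur.

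### 1.1. Earlier work

*Qualitative results.* The finiteness of $\delta(f)$ is Artin's theorem [1]. For factors of sums of squares it also follows from the norm theorem of Knebusch [15], which belongs to the tradition of Euler's descent and gives no degree estimate. Scheiderer [18] obtained explicit multipliers over $\mathbb Q$ for certain norm forms, starting from a vanishing sum of squares in a number field.

*Upper bounds.* Lombardi, Perrucci and Roy [16] bound $\delta(f)$ for general $f$ by a tower of five exponentials in $\deg f$ and $n$. The splitting of signs is an intermediate value argument, and their algebraic form of the intermediate value theorem has doubly exponential degree. For $n=2$, Hilbert's method gives a bound quadratic in $\deg f$; see De Klerk and Pasechnik [8]. We know of no earlier bound for factors of sums of squares that is polynomial in the degrees and independent of $n$.

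*Lower bounds.* No bound independent of $n$ holds for general $f$: Blekherman, Gouveia and Pfeiffer [4] found quartics for which $\delta$ grows linearly with $n$. For ternary forms, lower bounds linear in the degree are given in [6]. Ge and Tang [9] showed that the quaternionic Cauchy–Schwarz quartic is not s.o.s. but has a quadratic multiplier. This contains the case $m=2$ of our Theorem 2. Nonnegative forms with no s.o.s. odd power, which we also need, are studied in [3, 5].

*Rational minimization.* Later relaxations for (1), such as those in [12, 17], also use a denominator of known sign. To our knowledge, the effect of this normalization on the degrees of certificates has not been studied.

### 1.2. Outline

Section 2 contains the determinantal identity behind all our upper bounds. In Section 3 we prove (3) and the matching lower bounds. We return to problem (1) in Section 4 for $S=\mathbb R^n$, and in Section 5 for convex feasible sets.

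### 1.3. Notation

- $\Sigma$ is the cone of s.o.s. polynomials, and $\Sigma_D$ consists of its elements of degree at most $D$.
- Given polynomials $g_1,\dots,g_\ell$, the truncated preordering $T_D$ consists of all sums of terms $\gamma h^2$ with $\deg(\gamma h^2)\le D$, where $\gamma$ is a possibly empty product of the $g_j$. Thus $T_DT_E\subseteq T_{D+E}$, and $T_D=\Sigma_D$ if $\ell=0$.
- For $f\ne0$ and a set $J$ of variables, $\operatorname{top}_Jf$ is the component of $f$ of highest total degree in those variables. This operation is multiplicative and maps $\Sigma\setminus\{0\}$ into itself. The same is true of the component of lowest degree.

## 2. A Pfaffian identity

In this section we work in $\mathbb R[y,t]$, where $y$ is a tuple of variables. The variable $t$ has weight 1, the variables $y$ have positive integer weights, and $\deg$ denotes the weighted degree. We fix $g_1,\dots,g_\ell\in\mathbb R[y]$ that are all positive at some common point. We write $\widetilde T_D$ for their truncated preordering in $\mathbb R[y,t]$, formed with the weighted degree.

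Call a polynomial $a$ *regular* if it is monic in $t$ and $\deg_ta=\deg a$. Both degrees are additive and $\deg_t\le\deg$, so every factor of a regular polynomial is regular after scaling.

**Lemma 1.** *Let $a$ be regular of degree $d$. Suppose that $a$ divides $\sum_{i=1}^N\gamma_ih_i^2$, where the $\gamma_i$ are products of the $g_j$, $\deg(\gamma_ih_i^2)\le D$, and $\gcd(a,h_1,\dots,h_N)=1$. Then there is a nonzero $w\in\mathbb R[y]$ such that*

$$\deg w^2\le d(D-d),\qquad w^2a\in\widetilde T_{d(D-d)+d}.$$

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. Replace each $h_i$ by its remainder on division by $a$. Since $a$ is regular, this does not increase $\deg h_i$, and all hypotheses are preserved. Now

$$\sum_i\gamma_ih_i^2=ab,\qquad \deg_th_i\le d-1,\quad\deg_tb\le d-2,\quad\deg b\le D-d.$$

We suppress $y$ from the notation and index $d\times d$ matrices by $0,\dots,d-1$. Put $v(t)=(1,t,\dots,t^{d-1})^T$. Let $H$ be the $d\times N$ matrix over $\mathbb R[y]$ with $H^Tv(t)=(h_i(t))_i$, and set
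$$\Gamma=\operatorname{diag}(\gamma_i),\qquad G=H\Gamma H^T.$$
Let $C$ be the companion matrix defined by $tv(t)\equiv Cv(t)\pmod{a(t)}$, so that $\det(tI-C)=a(t)$.

*Step 1: a skew-symmetric solution of a Lyapunov equation.* The polynomial

$$B(s,t)=\sum_i\gamma_ih_i(s)h_i(t)-\tfrac12\big(a(s)b(t)+a(t)b(s)\big)$$

is symmetric in $s,t$, vanishes for $s=t$, and has degree at most $d$ in each of these variables. Therefore

$$B(s,t)=(s-t)\,v(s)^T\Omega\, v(t)$$

for a skew-symmetric matrix $\Omega$ over $\mathbb R[y]$. Reducing modulo $a(s)$ and $a(t)$ and comparing coefficients gives

$$C^T\Omega-\Omega C=G.\tag{4}$$

*Step 2: $\Omega$ is nonsingular.* Let $\xi\in\mathbb R(y)^d$ satisfy $\Omega\xi=0$. Then also $\xi^T\Omega=0$, and (4) yields
$$\sum_i\gamma_i(H^T\xi)_i^2=\xi^TG\xi=0.$$
The $\gamma_i$ are positive on a nonempty open set, so $H^T\xi=0$. Hence $G\xi=0$, and (4) gives $\Omega C\xi=0$.

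Thus $\ker\Omega$ is invariant under $C$ and is annihilated by $H^T$. If it were nonzero, then over the algebraic closure of $\mathbb R(y)$ it would contain an eigenvector of $C$. Every such eigenvector is a multiple of $v(\theta)$ for a root $\theta$ of $a$. We would get $h_i(\theta)=0$ for all $i$. By Gauss's lemma, this contradicts $\gcd(a,h_1,\dots,h_N)=1$.

In particular, $d$ is even and $w:=2^{d/2}\operatorname{Pf}\Omega$ is nonzero.

*Step 3: the representation.* By (4), the symmetric part of $2\Omega(tI-C)$ is $G$. So $2\Omega(tI-C)=H\Gamma H^T+A$ with $A$ skew-symmetric over $\mathbb R[y,t]$. Taking determinants and using a Schur complement,

$$w^2a=\det(H\Gamma H^T+A)=\det\Gamma\cdot\det\begin{pmatrix}A&H\\-H^T&\Gamma^{-1}\end{pmatrix}.$$

Expand the last determinant in the diagonal entries of $\Gamma^{-1}$. For $J\subseteq\{1,\dots,N\}$, let $H_J$ consist of the columns of $H$ indexed by $J$, and let $\gamma_J=\prod_{i\in J}\gamma_i$. We obtain

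$$w^2a=\sum_J\gamma_J\det K_J,\qquad K_J=\begin{pmatrix}A&H_J\\-H_J^T&0\end{pmatrix}.\tag{5}$$

Each $K_J$ is skew-symmetric, so its determinant is zero or the square of its Pfaffian.

*Step 4: degrees.* With $s$ of weight 1 we have $\deg B\le D$, and hence $\deg\Omega_{jk}\le D-1-j-k$. It follows that
$$\deg w^2\le d(D-1)-d(d-1)=d(D-d).$$
Moreover, $\deg C_{jk}\le j+1-k$, which gives
$$\deg A_{jk}\le (D/2-j)+(D/2-k),\qquad \deg H_{ji}\le (D/2-j)-\tfrac12\deg\gamma_i.$$
Summing these bounds over the rows and columns of $K_J$ shows that
$$\deg\det K_J\le dD-d(d-1)-\deg\gamma_J.$$
So every term of (5) has degree at most $d(D-d)+d$. □

*Remark 1.* The ingredients have precedents. Similar skew-symmetric matrices and their Pfaffians describe the denominators of vector Padé approximants [10, 11]. Step 2 is the controllability argument from the inertia theory of Lyapunov equations [7, 19]. The expansion used in (5) goes back to Cayley.

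For quotients we will use the following variant.

**Lemma 2.** *Let $a$ be regular of degree $d$, and let $F_1,F_2\in\widetilde T_D$ be nonzero, where $D\ge1$. Suppose that every irreducible factor of odd multiplicity in $a$ has odd multiplicity in $F_1F_2$. Then $w^2a\in\widetilde T_{dD}$ for some nonzero $w\in\mathbb R[y]$.*

*Proof.* Write $a=c^2a_1a_2$ with regular factors, where $a_1a_2$ is squarefree and every irreducible factor of $a_\nu$ has odd multiplicity in $F_\nu$ $(\nu=1,2)$.

In a representation $F_\nu=\sum_i\gamma_ih_i^2$, divide the $h_i$ by their greatest common divisor. This raises no degree and changes multiplicities by even numbers, so the new sum is still divisible by $a_\nu$. Put $d_\nu=\deg a_\nu$. Since $d_\nu(D-d_\nu)+d_\nu\le d_\nu D$, Lemma 1 gives $w_\nu^2a_\nu\in\widetilde T_{d_\nu D}$. Now take $w=w_1w_2$ and use $d=2\deg c+d_1+d_2$. □

## 3. Sums of squares vs. their factors

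From here on, $\deg$ is the ordinary total degree unless stated otherwise.

### 3.1. The upper bound

**Theorem 1.** *Let $a,b\in\mathbb R[x_1,\dots,x_n]$ be nonzero, with $ab=\sum_{i=1}^Nh_i^2$. Assume that $\gcd(a,b)=1$ or that $\gcd(a,h_1,\dots,h_N)=1$. Then there is a nonzero polynomial $w$ such that*

$$\deg w^2\le\deg a\cdot\deg b$$

*and one of $w^2a$, $-w^2a$ is a sum of squares.*

*Proof.* Suppose first that $\gcd(a,h_1,\dots,h_N)=1$. After a linear change of variables, a nonzero scalar multiple of $a$ is regular in $t=x_n$, with all weights equal to 1. Apply Lemma 1 with $\gamma_i=1$ and $D=\deg a+\deg b$.

If $\gcd(a,b)=1$, put $c=\gcd(h_1,\dots,h_N)$. Since $c^2$ divides $ab$, we have $c=c_1c_2$ with $c_1^2\mid a$ and $c_2^2\mid b$. The first case applies to $a/c_1^2$, $b/c_2^2$ and the $h_i/c$. Multiplying the resulting identity by $c_1^2$ completes the proof. □

**Corollary 1.** *If $a$ and $b$ are nonzero, nonnegative and relatively prime, then*
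$$\delta(a)\le\deg a\cdot\big(\delta(ab)+\deg ab\big).$$

*Proof.* We may assume that $a$ is nonconstant and regular. Let $\sigma$ be an s.o.s. multiplier of least degree for $ab$, and apply Lemma 2 to $F_1=\sigma$ and $F_2=\sigma ab$. □

*Remark 2.* To certify that $f$ has constant sign, it suffices to find any relatively prime $b\neq0$ with $fb\in\Sigma$. No positivity constraint on $b$ is needed. By Theorem 1, this freedom lowers the degree of the multiplier by a factor of at most $\deg f$. For example, the quartics of [4] need multipliers of degree linear in $n$ even in this more liberal sense.

### 3.2. The Study determinant

For a quaternionic matrix $X\in\mathbb H^{m\times m}$, let $\widehat X\in\mathbb C^{2m\times2m}$ be obtained by replacing each entry by its standard complex $2\times2$ representation. The *Study determinant* is $\Delta_m(X)=\det\widehat X$. We use the following standard facts; see [2, 20].

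- $\Delta_m$ is a nonnegative real form of degree $2m$ in the $4m^2$ real coordinates of $X$.
- Every $X$ can be written as $U\operatorname{diag}(s_1,\dots,s_m)V$, with real $s_i$ and with $U,V$ in the quaternionic unitary group $\mathrm{Sp}(m)$. One then has $\Delta_m(X)=\prod_is_i^2$.
- The map $X\mapsto\widehat X$ extends to an isomorphism $\mathbb H^{m\times m}\otimes_{\mathbb R}\mathbb C\cong\mathbb C^{2m\times2m}$. Thus $\Delta_m$ is the generic determinant in suitable complex coordinates, and is irreducible over $\mathbb C$.

For $j<m$ we evaluate $\Delta_j$ on the leading $j\times j$ block of $X$, and we set $\Delta_0=1$.

**Lemma 3.** *No odd power of $\Delta_2$ is a sum of squares.*

*Proof.* Suppose that $\Delta_2^k=\sum_ih_i^2$ with $k$ odd and minimal. The $h_i$ are forms of degree $2k$. At each real zero, $\Delta_2$ vanishes to order at least 2, so each $h_i$ vanishes there to order at least $k$.

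The real zeros include all products $uv$ with $u\in\mathbb H^{2\times1}$ and $v\in\mathbb H^{1\times2}$. These spaces complexify to $\mathbb C^{4\times2}$ and $\mathbb C^{2\times4}$. Hence all derivatives of $h_i$ of order less than $k$ vanish at every complex $4\times4$ matrix of rank at most 2.

A singular complex $4\times4$ matrix is a sum $R_1+R_2+R_3$ of matrices of rank at most 1. The ternary form $h_i(s_1R_1+s_2R_2+s_3R_3)$ has degree $2k$ and is divisible by $(s_1s_2s_3)^k$, so it is zero. Thus $h_i$ vanishes on all singular matrices, and $\Delta_2$ divides $h_i$.

For $k=1$ this forces every $h_i$ to be zero, which is absurd. For $k\ge3$ it gives $\Delta_2^{k-2}\in\Sigma$, against the minimality of $k$. □

**Theorem 2.** *For every $m\ge1$, the forms $\Delta_m$ and $\Delta_{m-1}$ are relatively prime and their product is a sum of four squares. Moreover,*
$$\delta(\Delta_m)=m(m-1)=\tfrac14\deg\Delta_m\cdot\deg\Delta_{m-1}.$$

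*Proof.* The two forms are relatively prime because $\Delta_m$ is irreducible and has the larger degree. Let $z\in\mathbb H$ be the Schur complement of the leading block of order $j-1$ in the leading block of order $j$. Then $\Delta_j=\Delta_{j-1}|z|^2$. By Cramer's rule for $\widehat X$, the four real components of $\Delta_{j-1}z$ are polynomials. So
$$\Delta_j\Delta_{j-1}=|\Delta_{j-1}z|^2$$
is a sum of four squares.

Pairing consecutive factors from the top down shows that $\Delta_1\cdots\Delta_j\in\Sigma$ for every $j$. Hence $\Delta_1\cdots\Delta_{m-1}$ is an s.o.s. multiplier for $\Delta_m$, of degree $m(m-1)$.

For the lower bound, let $\sigma\in\Sigma\setminus\{0\}$ satisfy $\sigma\Delta_m\in\Sigma$. Averaging $\sigma(UXV)$ over $U,V\in\mathrm{Sp}(m)$ preserves these properties and does not raise the degree. We may therefore assume that $\sigma$ is invariant. Then
$$\phi(s):=\sigma(\operatorname{diag}(s_1,\dots,s_m))$$
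is nonzero, symmetric, and even in each variable. Let $s^{2\mu}$ be its lexicographically leading monomial, so that $\mu_1\ge\dots\ge\mu_m\geq 0$. It suffices to show that the $\mu_i$ are distinct, for then
$$\deg\sigma\ge2\big(0+1+\dots+(m-1)\big)=m(m-1).$$

Suppose that $\mu_i=\mu_{i+1}=k$. For $Y\in\mathbb H^{2\times2}$, consider the restriction to block diagonal matrices
$$F=\sigma\big(\operatorname{diag}(s_1,\dots,s_{i-1},Y,s_{i+2},\dots,s_m)\big).$$
Both $F$ and $F\,\Delta_2(Y)\prod_{j\ne i,i+1}s_j^2$ are nonzero sums of squares. Apply to them, in this order, the operations
$$\operatorname{top}_{s_1},\dots,\operatorname{top}_{s_{i-1}},\ \operatorname{top}_Y,\ \operatorname{top}_{s_{i+2}},\dots,\operatorname{top}_{s_m},$$
and then set the $s_j$ equal to 1. This turns $F$ into a nonzero form $\psi(Y)$ with $\psi\in\Sigma$ and $\psi\Delta_2\in\Sigma$.

The polynomial $F$, and every component extracted from it, is invariant under $Y\mapsto UYV$ for $U,V\in\mathrm{Sp}(2)$. Such a polynomial is determined by its restriction to $Y=\operatorname{diag}(s_i,s_{i+1})$. Consequently the operations commute with this restriction, and we can compute $\psi$ from $\phi$.

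The first $i-1$ operations turn $\phi$ into a monomial in $s_1,\dots,s_{i-1}$ times a symmetric polynomial $\phi'(s_i,\dots,s_m)$. The leading monomial of $\phi'$ begins with $s_i^{2k}s_{i+1}^{2k}$. So $\phi'$ has degree $2k$ in $s_i$, and by symmetry also in $s_{i+1}$. Its component of highest degree in $(s_i,s_{i+1})$ is therefore $(s_is_{i+1})^{2k}$ times a polynomial in the later variables.

It follows that $\psi=c\Delta_2^k$, where $c>0$. Thus $\Delta_2^k$ and $\Delta_2^{k+1}$ both lie in $\Sigma$, contradicting Lemma 3. □

### 3.3. Factors of unequal degrees

Theorem 2 shows that (3) has the right order when the two degrees are close. A second construction covers the other cases.

**Lemma 4.** *For all $m\ge1$ and $k\ge3$ there are nonzero, nonnegative, relatively prime polynomials $a,b$ with $ab\in\Sigma$ and*
$$\deg a\le4m,\qquad\deg b\le4m+2k-6,\qquad\delta(a)\ge m(k-2).$$

*Proof.* Let $x$ consist of variables $x_0$ and $z_{ij},s_{ij},y_{ij}$ for $1\le i\le m$, $1\le j\le k$. Put $y_{i0}=1$. Let $r_1,r_2,\dots$ list the polynomials
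$$\|x\|^2-1,\qquad s_{ij}-z_{ij}^2,\qquad y_{ij}-y_{i,j-1}s_{ij}.$$
For $\varepsilon,\lambda>0$ define
$$P=\sum_\nu r_\nu^2,\qquad \rho=\tfrac12(1+\|x\|^2),\qquad f_i=y_{ik}+\varepsilon+\lambda P.$$
We also write $u_{ij}=z_{i1}\cdots z_{ij}$, with $u_{i0}=1$. The quartics $f_i$ will have a common multiplier of low degree, while their product will need one of high degree.

*Step 1: for each $\varepsilon>0$, one has $\rho^{k-1}f_i\in\Sigma$ for all $i$ once $\lambda$ is large.* We have $\rho-1=r_1/2$ and
$$y_{ij}-u_{ij}^2=(y_{ij}-y_{i,j-1}s_{ij})+y_{i,j-1}(s_{ij}-z_{ij}^2)+z_{ij}^2(y_{i,j-1}-u_{i,j-1}^2).$$
These identities give
$$\rho^{k-1}y_{ik}=u_{ik}^2+\sum_\nu c_\nu r_\nu,\qquad\deg c_\nu\le2k-2.$$
Each term of $c_\nu$ has the form $c\,x^\beta x^{\beta'}$ with $|\beta|,|\beta'|\le k-1$. For every $\eta>0$, the polynomial
$$c\,x^\beta x^{\beta'}r_\nu+\eta x^{2\beta}+\frac{c^2}{4\eta}x^{2\beta'}r_\nu^2$$
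is a square. Now $\rho^{k-1}$ is a positive combination of all $x^{2\beta}$ with $|\beta|\le k-1$. For small $\eta$, the terms $\eta x^{2\beta}$ can therefore be subtracted from $\varepsilon\rho^{k-1}$ without leaving $\Sigma$. For large $\lambda$, the terms containing $r_\nu^2$ can likewise be subtracted from $\lambda\rho^{k-1}P$. This proves the claim.

*Step 2: for small $\varepsilon>0$ and every $\lambda$ as in Step 1, one has $\delta(f_1\cdots f_m)\ge m(k-2)$.* Define an $\mathbb R$-algebra homomorphism $\Phi:\mathbb R[x]\to\mathbb R[[z]]$ that fixes the $z_{ij}$ and sends
$$s_{ij}\mapsto z_{ij}^2,\qquad y_{ij}\mapsto u_{ij}^2,\qquad x_0\mapsto\Big(1-\sum_{i,j}(z_{ij}^2+z_{ij}^4+u_{ij}^4)\Big)^{1/2}.$$
Then $\Phi(P)=0$. All variables other than the $z_{ij}$ are sent to series in the $z_{ij}^2$. So if $\deg h\le j$, every monomial of $\Phi(h)$ has at most $j$ odd exponents.

Put $\mathcal K_j=\Phi(\Sigma_{2j})$. In the graded lexicographic order, the smallest monomial of a nonzero element of $\mathcal K_j$ is $z^{2\beta}$, where $\beta$ has at most $j$ odd entries. The finite-dimensional cone $\mathcal K_j$ is also closed. Indeed, take Gram matrices with respect to a basis of $\{\Phi(h):\deg h\le j\}$. Then $\mathcal K_j$ is a linear image of the positive semidefinite cone, and no nonzero positive semidefinite matrix is mapped to zero.

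Let $2r$ be the largest even integer less than $m(k-2)$, and set
$$\mathcal M=\{f\ :\ \deg f\le4m,\ \ \kappa\,\Phi(f)\in\mathcal K_{r+2m}\text{ for some }\kappa\in\mathcal K_r\setminus\{0\}\}.$$
This set is closed, because $\kappa$ may be normalized to lie in a compact set.

It contains every $f$ with $\deg f\le4m$ and $\delta(f)\le2r$. To see this we use a translation argument, as in [4]. If $\sigma$ is a multiplier of degree at most $2r$ for $f$, then $\Phi(\sigma(x+v))$ has nonzero constant term for a dense set of vectors $v$. For these $v$ we have $f(x+v)\in\mathcal M$, and we let $v\to0$.

On the other hand, $\prod_iy_{ik}\notin\mathcal M$. Its image under $\Phi$ is $\prod_{i,j}z_{ij}^2$. If it belonged to $\mathcal M$, comparing smallest monomials would give
$$\beta'=\beta+(1,\dots,1),$$
where $\beta$ has at most $r$ odd entries and $\beta'$ has at most $r+2m$. But together $\beta$ and $\beta'$ have exactly $mk>2r+2m$ odd entries.

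Since $\mathcal M$ is closed, $\prod_i(y_{ik}+\varepsilon)\notin\mathcal M$ for small $\varepsilon$. This product has the same image under $\Phi$ as $f_1\cdots f_m$. Hence $f_1\cdots f_m\notin\mathcal M$, which proves the claim.

*Step 3: the two factors.* Fix $\varepsilon$ as in Step 2 and then $\lambda$ as in Step 1. The polynomial $\rho$ is irreducible and does not divide $y_{ik}+\varepsilon$, so it divides $f_i$ for at most one value of $\lambda$. We avoid these values. With a new variable $t$, define
$$a_0=1,\qquad a_1=f_1,\qquad a_j=f_ja_{j-1}+t^2a_{j-2},$$
and take $a=a_m$ and $b=\rho^{k-1}a_{m-1}$. These polynomials are nonnegative and satisfy the stated degree bounds. The identity
$$\rho^{k-1}a_ja_{j-1}=(\rho^{k-1}f_j)\,a_{j-1}^2+t^2\rho^{k-1}a_{j-1}a_{j-2}$$
shows by induction that $ab\in\Sigma$.

Since $a|_{t=0}=f_1\cdots f_m$, neither $t$ nor $\rho$ divides $a$. Any other common irreducible factor of $a$ and $b$ would divide $a_m,a_{m-1},\dots,a_0=1$. So $a$ and $b$ are relatively prime. Finally, taking components of lowest degree in $t$ gives $\delta(a)\ge\delta(f_1\cdots f_m)\ge m(k-2)$. □

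Let $\delta^*(d,e)$ be the supremum of $\delta(a)$ over all nonzero, nonnegative, relatively prime $a,b$, in any number of variables, with $\deg a\le d$, $\deg b\le e$ and $ab\in\Sigma$.

**Theorem 3.** *For all positive integers $d$ and $e$,*
$$\frac{de-15\max\{d,e\}}{12}\ \le\ \delta^*(d,e)\ \le\ de.$$

*Proof.* The upper bound is Theorem 1. For the lower bound we may assume that $d,e\ge16$.

Let $d\le e$. Theorem 2 with $m=\lfloor d/2\rfloor$, and Lemma 4 with $m=\lfloor d/4\rfloor$ and $k=\lfloor(e-d)/2\rfloor+3$, give respectively
$$\delta^*(d,e)\ge\frac{(d-3)(d-1)}4,\qquad\delta^*(d,e)\ge\frac{(d-3)(e-d+1)}8.$$
Averaging with weights $1/3$ and $2/3$ yields $\delta^*(d,e)\ge(d-3)e/12$.

Now let $d>e$. If $ab\in\Sigma$ and $\sigma$ is an s.o.s. multiplier for $a$, then $\sigma a$ is one for $b$. So $\delta(a)\ge\delta(b)-\deg a$, and
$$\delta^*(d,e)\ge\delta^*(e,d)-d\ge(e-15)d/12.\qquad\square$$

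## 4. Unconstrained minimization: the cost of the reformulation

Let $p/q$ be nonconstant and in lowest terms, and put $d=\max\{\deg p,\deg q\}$. Let
$$S=\{x\in\mathbb R^n\ :\ g_1(x)\ge0,\dots,g_\ell(x)\ge0\}$$
be as in problem (1). There are two natural ways to prove that $\alpha\le p^*$.

- A *quotient certificate of degree $D$* is an identity
$$\sigma\,(p-\alpha q)=\tau\,q,\qquad\sigma,\tau\in T_D\setminus\{0\}.\tag{6}$$
It says that $p/q-\alpha=\tau/\sigma$, and it needs no information on the sign of $q$.
- A *split certificate of degree $D$* is a pair of identities
$$\sigma_1q=\epsilon\tau_1,\qquad\sigma_2(p-\alpha q)=\epsilon\tau_2,\qquad\sigma_i,\tau_i\in T_D\setminus\{0\},\tag{7}$$
with a common sign $\epsilon=\pm1$. These identities correspond to the two steps of the procedure in [14, Section 2].

For fixed $\alpha$ and $D$, both amount to semidefinite feasibility problems. A split certificate of degree $D$ gives a quotient certificate of degree $2D$, with $\sigma=\sigma_2\tau_1$ and $\tau=\sigma_1\tau_2$. The converse is the certificate version of (2). We first treat the case $\ell=0$.

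**Theorem 4.** *Let $S=\mathbb R^n$ and $T_D=\Sigma_D$. If $\alpha\le p^*$ has a quotient certificate of degree $D$, then it has a split certificate of degree $dD$ in which $\sigma_1$ and $\sigma_2$ are squares.*

*Proof.* Since $p/q$ is nonconstant, $D\ge1$. Let $a$ be one of the relatively prime polynomials $q$ and $p-\alpha q$. From (6) we get
$$\sigma\tau\,q^2=\sigma^2\,q\,(p-\alpha q).$$
So every irreducible factor of odd multiplicity in $a$ has odd multiplicity in $\sigma\tau$. After a linear change of variables and a scaling, Lemma 2 gives $w\ne0$ with $w^2a\in\pm\Sigma_{dD}$. In particular, $\deg w^2\le dD$. The signs obtained for $q$ and $p-\alpha q$ agree because $p/q-\alpha\ge0$. □

*Example 1.* Let $m\ge3$, $p=\Delta_{m-1}$ and $q=\Delta_m$, so that $d=2m$. Then $p^*=0$, and the infimum is attained at the permutation matrix exchanging the last two coordinates. By Theorem 2, the choice $\sigma=q^2$, $\tau=pq$ is a quotient certificate of degree $D=4m$ for $0\le p^*$.

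In any split certificate, however, $\deg\sigma_1\ge m(m-1)$, and so
$$\deg\tau_1\ge m(m+1)>dD/8.$$

The loss persists if the sign of $q$ is taken for granted, and if one settles for an arbitrarily weak lower bound. For every $\alpha$, the component of lowest degree of $p-\alpha q$ is $\Delta_{m-1}$. Unused variables do not affect $\delta$, since they can be given generic values. The second identity in (7) alone therefore forces
$$\deg\sigma_2\ge(m-1)(m-2).$$
Thus every relaxation of (2) that uses s.o.s. multipliers of smaller degree returns $-\infty$. □

## 5. Constrained minimization: convex feasible sets

The proof of Theorem 4 works along parallel lines. In a convex set we use segments from an interior point instead. For this the convexity must be visible algebraically.

**Assumption 1.** *The $g_j$ are nonconstant and are all positive at some common point. Each $g_j$ is s.o.s.-concave, that is, $-\nabla^2g_j=L_j^TL_j$ for some polynomial matrix $L_j$.*

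Linear and concave quadratic polynomials are s.o.s.-concave. The assumption therefore covers the usual descriptions of balls, polyhedra and their intersections, provided the interior is nonempty.

For a polynomial $f$ and an integer $k\ge\deg f$, put
$$f^{[k]}(x,t)=(1+t^2)^k\,f\Big(\frac{x}{1+t^2}\Big).$$
We use the notation of Section 2 with $y=x$, giving each $x_i$ weight 2. Then $f^{[k]}$ has weighted degree at most $2k$, and $f^{[k]}(x,0)=f(x)$.

The next lemma uses an integration argument of the kind found in Helton and Nie [13].

**Lemma 5.** *Suppose that Assumption 1 holds and that $g_j(0)>0$ for all $j$. If $f\in T_D$, then $f^{[D]}\in\widetilde T_{4D}$.*

*Proof.* The substitution is multiplicative, takes squares to squares, and $1+t^2\in\widetilde T_2$. It is therefore enough to show that $g^{[k]}\in\widetilde T_{4k}$ for a generator $g$ of degree $k$.

Write $-\nabla^2g=L^TL$. Interpolate $s\mapsto g(sx)$ linearly at $s=0$ and $s=1$. The Hermite–Genocchi formula for the remainder gives
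$$g(sx)=s\,g(x)+(1-s)\,g(0)+s(1-s)R(s,x),$$
$$R(s,x)=\int_{\lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1}\big\|L\big((\lambda_1+\lambda_2s)x\big)\,x\big\|^2\,d\lambda.$$
Integrating Gram matrices shows that $R$ is s.o.s. in $(s,x)$. By the first identity, $R$ has degree at most $k-2$ in $s$ and at most $k$ in $x$. In particular, $R=0$ if $k=1$.

Substituting $s=1/(1+t^2)$, we get
$$g^{[k]}=(1+t^2)^{k-1}\big(g(x)+t^2g(0)\big)+t^2(1+t^2)^{k-2}R\Big(\frac1{1+t^2},x\Big).$$
The first summand lies in $\widetilde T_{4k}$. Each square in $R$ has degree at most $k-2$ in $s$, so the second summand is a sum of squares of polynomials. Its weighted degree is at most $4k$. □

**Theorem 5.** *Suppose that Assumption 1 holds, and let $D\ge1$.*

1. *If $a$ and $b$ are nonzero and relatively prime and $ab\in T_D$, then $w^2a$ or $-w^2a$ lies in $T_{4D\deg a}$ for some nonzero polynomial $w$.*
2. *If $\alpha\le p^*$ has a quotient certificate of degree $D$, then it has a split certificate of degree $4dD$ in which $\sigma_1$ and $\sigma_2$ are squares.*

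*Proof.* In the first case put $\sigma=1$ and $\tau=ab$. In the second, take $\sigma,\tau$ from (6), and let $a$ be $q$ or $p-\alpha q$. In both cases, every irreducible factor of odd multiplicity in $a$ has odd multiplicity in $\sigma\tau$. Let $k=\deg a$.

Move the origin to a point where all $g_j$ are positive and $a$ is nonzero. Scale $a$ so that $a(0)=1$. Then $a^{[k]}$ is regular of weighted degree $2k$. It is not divisible by $1+t^2$, since modulo $1+t^2$ it equals the leading form of $a$.

The substitution $x\mapsto x/(1+t^2)$ is an automorphism of the factorial ring $\mathbb R[x,t,(1+t^2)^{-1}]$, and so preserves multiplicities. Hence every irreducible factor of odd multiplicity in $a^{[k]}$ has odd multiplicity in $\sigma^{[D]}\tau^{[D]}$.

By Lemmas 5 and 2, there is a nonzero $w\in\mathbb R[x]$ with
$$w^2a^{[k]}\in\widetilde T_{8kD}.$$
Now set $t=0$. This does not affect $w$, and on $\mathbb R[x]$ the weighted degree is twice the ordinary degree. So $w^2a\in T_{4kD}$.

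Undoing the scaling gives both statements. In the second, the two signs agree because $p/q-\alpha\ge0$ on $S$, which has nonempty interior. □

With a single constraint defining a ball, the first part is a certificate version of [14, Theorem 1].

*Example 2.* Take $p$ and $q$ from Example 1, and any constraints that satisfy Assumption 1 with $g_j(0)>0$ for all $j$. Again $p^*=0$, with a quotient certificate of degree $4m$.

The component of lowest degree of a nonzero element of $T_D$ is a sum of squares, since all $g_j(0)$ are positive. Taking these components in (7) gives, for every $\alpha$,
$$\deg\sigma_1\ge m(m-1),\qquad\deg\sigma_2\ge(m-1)(m-2).$$
So the order $dD$ in Theorem 5 is needed even on the unit ball. □

## 6. Conclusions and discussion

We have shown that the splitting of signs behind the reformulation (2) can be carried out on sum of squares certificates. The degree grows by a factor proportional to the degree of the polynomial that is split off, regardless of the number of variables. The Study determinants show that this growth is unavoidable, and they form a family for which the least multiplier degree in Hilbert's 17th problem is known exactly.

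Several questions remain. For large degrees, the ratio $\delta^*(d,e)/de$ lies asymptotically between $1/12$ and $1$, and between $1/4$ and $1$ when $d=e$. We do not know its limiting behaviour. Our lower bounds use a growing number of variables, so they say nothing about the worst case for fixed $n$. Finally, identity (5) involves products of the constraints, and Lemma 5 uses their concavity. We have no analogue of Theorem 5 for quadratic modules or for general connected semi-algebraic sets.
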